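\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\overline{\mu}}
\newcommand{\on}{\overline{\nu}}

\title{A sharp lower bound for Adaptive Biasing Potential methods with large memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Biasing Potential method estimates the Gibbs distribution $\mu$ of an overdamped Langevin dynamics on the torus by a weighted occupation measure $\om_t$, from which the bias is also computed. Bena\"im and Br\'ehier proved that $\om_t\to\mu$ when the bias reads $\om_t$ through a fixed smooth kernel. We determine how much more the bias may read.

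For every smooth potential and every $\gamma\in(0,1]$, we construct a biasing rule which reads $O(t^\gamma)$ averages of $\om_t$ along a single coordinate, and whose error on one smooth observable is almost surely at least $c\,t^{-(1-\gamma)/2}$ for all large $t$. For $\gamma=1$, consistency is lost. The rule depends on the potential. Its values are normalized, and can be taken in any $\mathcal C^\infty$ neighbourhood of the limit bias of the original method.

The exponent is optimal: for rules which are bounded in $\mathcal C^2$ and have polynomially growing Lipschitz constants, we prove an upper bound which matches it up to a factor $\sqrt{\log t}$.
\end{abstract}

\section{Introduction}

Many questions in molecular simulation reduce to estimating averages $\mu(\ph)$ under a multimodal probability distribution $\mu(dx)\propto e^{-V(x)}dx$. We work on the torus $\T^d=(\R/\mathbb Z)^d$ with a smooth potential $V$, and set the inverse temperature to $1$. The reaction coordinate is $\xi(x)=(x_1,\ldots,x_m)$, with $1\le m\le d$.

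An Adaptive Biasing Potential (ABP) method \cite{DLLSF,Marsili} simulates a diffusion with a history-dependent bias $A_t:\T^m\to\R$, and corrects for the bias with weights:
\begin{equation}\label{eq:ABP}
\begin{gathered}
dX_t=-\nabla(V-A_t\circ\xi)(X_t)\,dt+\sqrt2\,dW_t,\\
\theta(t)=\int_0^te^{-A_r(\xi(X_r))}dr,\qquad
\om_t=\frac{\om_0+\int_0^t\delta_{X_r}\,d\theta(r)}{1+\theta(t)}.
\end{gathered}
\end{equation}
The point $X_0$ and the probability distribution $\om_0$ are deterministic. Bena\"im and Br\'ehier \cite{BB16,BB19} close the system with
\begin{equation}\label{eq:K}
e^{-A_t}=K\om_t:=\int_{\T^d}K(\cdot,\xi(x))\,\om_t(dx),
\end{equation}
where $K>0$ is smooth and $\int K(z,\cdot)\,dz=1$. They prove that almost surely $\om_t\to\mu$ and $A_t\to A_\infty=-\log K\mu$. Their argument has two ingredients. First, in the time $s=\theta(t)$, the dynamics with any frozen bias leaves $\mu$ invariant. Second, the bias \eqref{eq:K} evolves slowly. Since the first ingredient holds for every bias, it is natural to ask which other functions of $(\theta(t),\om_t)$ can replace \eqref{eq:K}. We show that the answer is governed by the number of averages which the bias reads.

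Fix $M>0$ and let $\mathcal A=\{A\in\mathcal C^2(\T^m):\|A\|_{\mathcal C^2}\le M\}$. We say that the bias follows a \emph{rule with memory $N$ and sensitivity $\Lambda\ge1$ up to $S$} if, as long as $\theta(t)\le S$,
\begin{equation}\label{eq:rule}
A_t=\phi\Bigl(\theta(t),\int_0^tg(\theta(r))\,k(X_r)\,d\theta(r)\Bigr).
\end{equation}
Here $k=(k_1,\ldots,k_N)$ are smooth test functions with $\|k_j\|_{\mathcal C^1}\le1$. The maps $g:[0,S]\to[0,1]$ and $\phi:[0,S]\times\R^N\to\mathcal A$ are Borel, and each $\phi(s,\cdot)$ is $\Lambda$-Lipschitz from $(\R^N,|\cdot|_\infty)$ to $\mathcal C^1(\T^m)$. The rule is \emph{plain} if $g\equiv1$. In that case $A_t$ is a function of $\theta(t)$ and of the $N$ averages $\om_t(k_j)$. Other choices of $g$ allow old samples to be discounted. Note that $e^{-M}t\le\theta(t)\le e^Mt$. We write $\on_s=\om_{\theta^{-1}(s)}$.

Our main result is the following lower bound. Let $A^0$ be smooth, with $\int e^{-A^0}dz=1$ and $\|A^0\|_{\mathcal C^2}<M$; the main example is $A^0=A_\infty$. Let $\mathcal U$ be any neighbourhood of $A^0$ in $\mathcal C^\infty(\T^m)$. Call a rule \emph{admissible} if its test functions depend on $x_1$ only, and all its values $A$ belong to $\mathcal U$ and satisfy $\int e^{-A}dz=1$.

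\begin{theorem}\label{th:low}
For every $V$, $A^0$ and $\mathcal U$ as above, there are a smooth function $\ph$ of $x_1$ and constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1]$, there is a bias which follows, up to every $S\ge1$, a plain admissible rule with memory $O(S^\gamma)$ and sensitivity $O(S^{3\gamma})$, and such that almost surely
\[
\liminf_{t\to\infty}\ t^{(1-\gamma)/2}\bigl(\om_t(\ph)-\mu(\ph)\bigr)>0 .
\]
\item[(ii)] For all integers $N\ge C$, $n\ge1$ and all $S\ge nN$, there is an admissible rule with memory $N+1$ and sensitivity $C2^nN^3$ up to $S$, which is plain if $n=1$, and such that
\[
\Prob\Bigl(\on_S(\ph)-\mu(\ph)\ge c\sqrt{nN/S}\Bigr)\ge1-Cne^{-cN}.
\]
\end{enumerate}
\end{theorem}

For $\gamma=1$, the image of $\om_t$ by $\xi$, which is the quantity used to estimate the free energy, eventually stays away from that of $\mu$. The rule is built for this purpose and depends on $V$. However, when $A^0=A_\infty$, it satisfies \eqref{eq:K} at large times up to an arbitrarily small smooth error; see the end of Section~\ref{sec:end}.

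A companion upper bound shows that no rule does much worse.

\begin{theorem}\label{th:up}
There is $C=C(V,M)$ such that, for every $S\ge2$, every rule with memory $N\geq 1$ and sensitivity $\Lambda$ up to $S$, and every smooth $\ph$ with $\|\ph\|_{\mathcal C^1}\le1$,
\[
\Prob\Bigl(\sup_{s\le S}\,(1+s)\,|\on_s(\ph)-\mu(\ph)|>C\sqrt{SN\log(\Lambda S)}\Bigr)\le CS^{-2}.
\]
The same bound holds for any adapted bias with values in $\mathcal A$ which satisfies \eqref{eq:rule} up to an error $\Lambda^{-2}S^{-4}$ in $\mathcal C^1$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\ph$ be smooth.
\begin{enumerate}
\item[(i)] If the bias follows, up to every $S$, a rule with memory $O(S^\gamma)$ and sensitivity polynomial in $S$, then almost surely $\om_t(\ph)-\mu(\ph)=O\bigl(t^{-(1-\gamma)/2}\sqrt{\log t}\bigr)$. All such biases are therefore consistent if and only if $\gamma<1$.
\item[(ii)] Let $K$ be a fixed smooth kernel and $A_t=\Phi(\theta(t),K\om_t)$, where $\Phi:[0,\infty)\times\mathcal C^2(\T^m)\to\mathcal A$ is Borel, and $\Phi(s,\cdot)$ is Lipschitz into $\mathcal C^1$ with a constant bounded by a polynomial in $s$. Then almost surely $\om_t(\ph)-\mu(\ph)=O(t^{-1/2+\delta})$ for every $\delta>0$.
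\end{enumerate}
\end{corollary}

When $n\ge\log S$ and $N\ge C\log n$, the two theorems give the same order $\sqrt{N\log(\Lambda S)/S}$. The logarithm in Theorem~\ref{th:up} thus cannot be removed for general $g$. For plain rules with polynomial sensitivity, a gap of $\sqrt{\log S}$ remains, and we do not close it.

The closest earlier results are those of \cite{BB16,BB19}, which include the asymptotic mean-square error, and those of \cite{FJLS} for a discrete-time analogue. They concern slowly varying biases, as does the theory of adaptive MCMC under diminishing or waning adaptation \cite{AM,LV,RR}. It is classical that adaptation can destroy ergodicity when the parameter is chosen from the current state or the last move \cite{RR}. The rules considered here have access to neither: they see only time integrals of smooth functions. We know of no earlier lower bound for ABP methods in terms of memory. The mechanism of our example is related to Brownian ratchets \cite{Reimann} and to Maxwell demons which consume a memory \cite{MJ}. The upper bound uses a product invariant measure, an idea familiar for self-repelling diffusions \cite{BG,TTV}, together with the $L^2$ method of \cite{Wu} and a generalized coupling as in \cite{BKS}.

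Section~\ref{sec:con} describes the rule and explains why it creates an error. Theorem~\ref{th:low} is proved in Section~\ref{sec:low}, and the upper bounds in Section~\ref{sec:up}.

\section{Change of time and construction of the biasing rule}\label{sec:con}

Following \cite{BB16}, set $Y_s=X_{\theta^{-1}(s)}$ and $B_s=A_{\theta^{-1}(s)}$. For another Brownian motion $\tilde W$,
\begin{equation}\label{eq:Y}
dY_s=v(B_s,Y_s)\,ds+\varsigma(B_s,Y_s)\,d\tilde W_s,\qquad(1+s)\on_s=\om_0+\int_0^s\delta_{Y_r}dr,
\end{equation}
where $v(B,\cdot)=-e^{B\circ\xi}\nabla(V-B\circ\xi)$ and $\varsigma(B,\cdot)=\sqrt2\,e^{B\circ\xi/2}$. For a frozen bias $B$, the generator is
\[
\LL_a=e^V\operatorname{div}(e^{-V}a\nabla\,\cdot\,),\qquad a=e^{B\circ\xi}.
\]
Under \eqref{eq:rule}, we have $B_s=\phi(s,L_s)$ with $L_s=\int_0^sg(r)k(Y_r)dr$. The pair $(Y,L)$ then solves an equation with Lipschitz coefficients. It has a unique solution, and reversing the change of time gives a weak solution of \eqref{eq:ABP}.

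From now on, functions on $\T^m$ and functions of $x_1$ are viewed as functions on $\T^d$. A dot denotes a derivative in $s$. The rule is made of three parts.

\medskip\noindent\emph{A loop of biases.} Let $w_0=e^{-A^0}$, $a_0=1/w_0$ and $I=[0,1/2]$. Fix a smooth function $\chi$ of $x_1$ with $\chi=1$ on $I$ and $\int w_0\chi\,dz=0$. For a phase $R\in\R/2\pi\mathbb Z$, put
\[
w=w_0(1+\epsilon\chi\cos R),\qquad a=1/w,\qquad A^R=-\log w .
\]
Then $\int e^{-A^R}dz=1$. We take $\epsilon>0$ small enough that $\epsilon|\chi|\le1/2$ and $A^R\in\mathcal U\cap\mathcal A$ for all $R$.

\medskip\noindent\emph{Test functions.} Let $\varrho>0$ be the density of $x_1$ under $\mu$, and fix a nonzero $b\in\mathcal C_c^\infty(0,1)$. For $1\le j\le N$, set
\[
b_j(x_1)=N^{-1}b(2Nx_1-j+1),\qquad k_j=-b_j''/\varrho .
\]
These functions vanish outside the disjoint slabs $E_j=\{j-1<2Nx_1<j\}$. They satisfy
\[
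\mu(k_j)=0,\quad|b_j|\le C/N,\quad|b_j'|\le C,\quad|k_j|\le CN,\quad\|k_j\|_{\mathcal C^1}\le CN^2 .
\]
The normalization of $k_j$ required in \eqref{eq:rule} will be absorbed in the sensitivity. We use one more smooth function $p\ne0$ of $x_1$, with $\mu(p)=0$, chosen in Lemma~\ref{lem:sign}. The observable of Theorem~\ref{th:low} is $\ph=-p$.

\medskip\noindent\emph{The phase.} Let $f=\log\cosh$. This function is convex, with $f(0)=0$, $|f'|\le1$, $|f'''|\le2$ and $1\ge f''=e^{-2f}\ge1-2f$. Let $\eta\in(0,1)$ be small. A \emph{stage with parameters $(N,\sigma)$}, where $\sigma\ge1$, is a deterministic time interval on which $B_s=A^{R_s}$, with
\begin{equation}\label{eq:stage}
R=\ell_0+\eta\sigma NH,\qquad H=\frac1N\sum_{j=1}^Nf(\ell_j/\sigma),\qquad\dot\ell_0=p(Y),\quad\dot\ell_j=k_j(Y).
\end{equation}
During a stage, $\dot R=h(Y)$, where
\begin{equation}\label{eq:h}
h=p+\sum_j\alpha_jk_j=p-q''/\varrho,\qquad q=\sum_j\alpha_jb_j,\qquad\alpha_j=\eta f'(\ell_j/\sigma).
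\end{equation}

Here is the idea, which is not used in the proofs. If the $\alpha_j$ were constant, then $\mu\otimes dR$ would be invariant for $(Y,R)$, and there would be no systematic error. But each $\ell_j$ fluctuates, with a quadratic variation proportional to the current weight $w$. The convex function $f$ turns these fluctuations into a drift of $R$, of order $w/\sigma$. As this drift varies along the loop, it induces a drift of $\ell_0$, also of order $1/\sigma$. The effect lasts while the $\ell_j$ are smaller than $\sigma$, that is, for a time $S\approx N\sigma^2$. The resulting error is $1/\sigma\approx\sqrt{N/S}$.

\section{Proof of Theorem~\ref{th:low}}\label{sec:low}

The drift to be detected is much smaller than the individual terms of the generator, so we solve the Poisson equation of $(Y,R)$ exactly. The difficulty is that $h$ is of size $N$. We first prove estimates which are uniform in $N$, then choose $p$, and finally average along the trajectory.

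\subsection{Properties of the frozen dynamics}

Freeze $\alpha\in[-\eta,\eta]^N$ in \eqref{eq:h}, so that $|q|\le C\eta/N$, $|q'|\le C\eta$ and $|h|\le C(1+\eta N)$. The generator of $(Y,R)$ is
\[
\G=\LL_a+h\,\partial_R .
\]
Let $\langle\cdot\rangle$ denote the mean under $\mu\otimes dR/2\pi$. Since $h$ does not depend on $R$, we have $\langle\G U\rangle=0$ for all smooth $U$.

If $E$ is a normed space of functions on $\T^d$, we write ``$F=O(\kappa)$ in $E$'' when $\sup_R\|\partial_R^iF(\cdot,R)\|_E\le C_i\kappa$ for \emph{every} $i\ge0$. The constants may depend on $V,A^0,\chi,b,p$, but not on $N,j,\alpha,\sigma,\eta,\epsilon$.

\begin{lemma}\label{lem:res}
Let $\eta$ be small enough, depending on $p$. For every smooth $F$, the equation $\G U=F-\langle F\rangle$ has a unique smooth solution $U=\G^{-1}F$ with $\langle U\rangle=0$, and it depends smoothly on $\alpha$. If $F=O(\kappa)$ in $W^{-1,2d}$, then $U=O(\kappa)$ in $W^{1,2d}$, hence in $L^\infty$.
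\end{lemma}

\begin{proof}
We may assume $\langle F\rangle=0$ and $\kappa=1$. For $\tau\in(0,1)$, the operator $\G+\tau\partial_R^2$ is elliptic and preserves $\mu\otimes dR$. So $(\G+\tau\partial_R^2)U=F$ has a smooth solution with $\langle U\rangle=0$. Let $\|\cdot\|$ be the $L^2$ norm for $\langle\cdot\rangle$, let $\|\cdot\|_*$ be the norm of $L^2(dR;W^{-1,2})$, and let $\bar U(R)=\mu(U(\cdot,R))$. Testing against $U$ and using the Poincar\'e inequality for $\mu$,
\[
\|\nabla U\|^2+\tau\|\partial_RU\|^2\le C\|F\|_*(\|\nabla U\|+\|\bar U\|).
\]
To control $\bar U$ we use a test function of the kind common in kinetic theory, see e.g.\ \cite{AAMN}. Let $P(R)$ be the primitive of $\bar U$ with mean zero. Testing against $p\,P$ gives
\[
|\langle hp\,U\bar U\rangle|\le C\bigl(\|F\|_*+\|\nabla U\|+\tau\|\partial_RU\|\bigr)\|\bar U\| .
\]
An integration by parts in $x_1$ shows that $|\mu(hp\,G)|\le C\|G\|_{W^{1,2}}$ for all $G$, and that $\mu(hp)=\mu(p^2)+O(\eta)$. Thus, for small $\eta$,
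\[
\langle hp\,U\bar U\rangle\ge\tfrac12\mu(p^2)\|\bar U\|^2-C\|\nabla U\|\|\bar U\| .
\]
The three inequalities together yield $\|U\|+\|\nabla U\|\le C\|F\|_*$.

The function $\partial_R^iU$ solves the same equation, with right-hand side
\[
\partial_R^iF-\sum_{l=1}^i\binom il\LL_{\partial_R^la}\,\partial_R^{i-l}U .
\]
By induction, all these derivatives are bounded in $L^2(dR;W^{1,2})$, uniformly in $\tau$. Letting $\tau\to0$, and using the Sobolev embedding in $R$, we obtain a solution with $U=O(1)$ in $W^{1,2}$. It is smooth by elliptic regularity in $y$. The same estimate with $\tau=0$ gives uniqueness. Smoothness in $\alpha$ follows by applying these bounds to difference quotients.

Finally, suppose that $U=O(1)$ in $W^{1,r}$, and let $1/r'=1/r-1/(2d)\ge1/(2d)$. With $G=\partial_RU$, we have
\[
hG=pG-\partial_1(q'G/\varrho)+q'\partial_1(G/\varrho).
\]
Since $W^{1,r}\subset L^{r'}$ and $L^r\subset W^{-1,r'}$, this is $O(1)$ in $W^{-1,r'}$. Apply the Calder\'on--Zygmund estimate to $\LL_aU=F-hG$, and successively to its derivatives in $R$. It gives $U=O(1)$ in $W^{1,r'}$. Starting from $r=2$, we reach $r=2d$ in $d-1$ steps.
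\end{proof}

We shall use two elementary facts. The first follows from $\sup_{x_1}\int|G|\,dx_2\cdots dx_d\le C\|G\|_{W^{1,1}}$:
\begin{equation}\label{eq:slab}
\|F\|_{W^{-1,2d}}\le C\|F\|_\infty/N\quad\text{if $F$ vanishes outside a slab $E_j$.}
\end{equation}
The second is the product rule. If $\beta$ is a function of $x_1$, then
\begin{equation}\label{eq:prod}
\G(\beta Z)=\beta''aZ+\beta'\,\TT Z+\beta\,\G Z,\qquad\TT Z=2a\,\partial_1Z+e^V\partial_1(e^{-V}a)Z .
\end{equation}
For a function $U$, set $Z_U=w\,\partial_RU/\varrho$. Let $U^0$ be the function $\G^{-1}p$ for $\alpha=0$, and $Z^0=Z_{U^0}$. These two functions do not depend on $N$, and their derivatives are bounded uniformly in $\epsilon$.

\begin{lemma}\label{lem:der}
Let $F=O(1)$ in $L^\infty$ and $U=\G^{-1}F$. Then $U=O(1)$ in $W^{1,\infty}$, and $\G^{-1}(k_j\partial_RU)=O(1/N)$ in $L^\infty$. If $F=p$, then more precisely
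\begin{equation}\label{eq:lead}
-\G^{-1}(k_j\partial_RU)=b_jZ^0+O\bigl((\eta+N^{-1/(2d)})/N\bigr)\quad\text{in }L^\infty .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:res}, $U$ and $Z_U$ are $O(1)$ in $W^{1,2d}$. The equation for $U$ then reads
\[
\Delta U=q''Z_U+O(1)\quad\text{in }L^{2d}.
\]
Hence $U$ and $Z_U$ are $O(N)$ in $W^{2,2d}\subset W^{1,\infty}$. As $|q|\le C/N$ and $|q'|\le C$, it follows that $qZ_U=O(1)$ in $W^{1,\infty}$, and that $\Delta(qZ_U)=q''Z_U+O(1)$ in $L^{2d}$. So $U-qZ_U=O(1)$ in $W^{2,2d}$, and therefore $U=O(1)$ in $W^{1,\infty}$.

Returning to the equation, $\Delta U=O(1+\eta N)$ in $L^\infty$, and thus $\G Z_U=O(1+\eta N)$ in $L^\infty$. Since $b_j''aZ_U=-k_j\partial_RU$, formula \eqref{eq:prod} gives
\begin{equation}\label{eq:corr}
-\G^{-1}(k_j\partial_RU)=b_jZ_U-\langle b_jZ_U\rangle-\G^{-1}\bigl(b_j'\TT Z_U+b_j\G Z_U\bigr).
\end{equation}
The last bracket is $O(1)$ in $L^\infty$ and vanishes outside $E_j$. The second claim follows from \eqref{eq:slab} and Lemma~\ref{lem:res}.

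Now let $F=p$. We have $\G(U-U^0)=q''aZ^0$, so by \eqref{eq:prod}
\[
\G(U-U^0-qZ^0)=-q'\TT Z^0-q\,\G Z^0=O(\eta)\quad\text{in }L^\infty .
\]
By the first claim, $Z_U-Z^0=O(\eta)$ in $W^{1,\infty}$. The last bracket in \eqref{eq:corr} is therefore the sum of two terms. One is $\partial_1(b_j\TT Z^0)$, which is $O(N^{-1-1/(2d)})$ in $W^{-1,2d}$. The other vanishes outside $E_j$ and is $O(\eta+1/N)$ in $L^\infty$. Since $\langle b_jZ_U\rangle=O(N^{-2})$, we obtain \eqref{eq:lead} from \eqref{eq:slab} and Lemma~\ref{lem:res}.
\end{proof}

\subsection{Choice of the observable}

\begin{lemma}\label{lem:sign}
One can choose $p$ so that, for every small enough $\epsilon>0$, we have $\int Z^0(y,R)\,dR>0$ whenever $y_1\in I$.
\end{lemma}

\begin{proof}
Let $b_0$ be a smooth function of $x_1$ supported in $I$, with $\|b_0'\|_{L^2}=1$ and $\|b_0\|_{L^2}$ small. Set $p_1=b_0''/\varrho$, so that $\mu(p_1)=0$, and solve $\LL_{a_0}\psi=p_1$. By the product rule, $\LL_{a_0}(b_0w_0/\varrho)-p_1$ has norm $O(\|b_0\|_{L^2})$ in $W^{-1,2}$. Hence
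\[
\nabla\psi=b_0'(w_0/\varrho)e_1+O(\|b_0\|_{L^2})\quad\text{in }L^2 .
\]
Since $\chi=1$ on $I$, we can fix $b_0$ such that
\[
\kappa_0:=\frac{\mu(a_0\chi|\nabla\psi|^2)}{\mu(a_0|\nabla\psi|^2)}>0 .
\]

Take $p=\delta p_1$ with $\delta>0$. The Fredholm operator $\LL_{a_0}+ip$ has index zero. It is injective, because an element of its kernel has zero Dirichlet energy and $p\neq0$. Let $u$ solve
\[
(\LL_{a_0}+i\delta p_1)u=\delta\,\LL_{a_0\chi}\psi .
\]
Elliptic regularity gives $\|u-\mu(u)\|_\infty\le C\delta(1+\|u\|_\infty)$, with $C$ independent of $\delta$. Testing against $1$ gives $\mu(p_1u)=0$. Testing against $\psi$ then gives $i\mu(p_1\psi u)=-\mu(a_0\chi|\nabla\psi|^2)$. As $\mu(p_1\psi)=-\mu(a_0|\nabla\psi|^2)$, we deduce that $u=-i\kappa_0+O(\delta)$ uniformly. Fix $\delta$ so small that $\operatorname{Im}u<0$ everywhere.

We have $a=a_0(1-\epsilon\chi\cos R)+O(\epsilon^2)$ with all derivatives. So, for $\alpha=0$,
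\[
\G\bigl(\delta\psi+\epsilon\operatorname{Re}(e^{iR}u)\bigr)=p+O(\epsilon^2)\quad\text{in }L^\infty .
\]
Lemma~\ref{lem:res} yields $\partial_RU^0=\epsilon\operatorname{Re}(ie^{iR}u)+O(\epsilon^2)$. Finally, since $\int\partial_RU^0dR=0$,
\[
\int Z^0\frac{dR}{2\pi}=\frac{\epsilon w_0\chi}{\varrho}\int\cos R\ \partial_RU^0\frac{dR}{2\pi}=-\frac{\epsilon^2w_0\chi}{2\varrho}\operatorname{Im}u+O(\epsilon^3).\qedhere
\]
\end{proof}

We now fix such $p$ and $\epsilon$. Constants may depend on both from here on.

\subsection{Averaging over a stage}

For two processes on a stage starting at $s_0$, write $\Xi\simeq\Xi'$ if
\[
\int_{s_0}^s(\Xi_r-\Xi'_r)\,dr=O(1)+\mathcal M_s,
\]
where $\mathcal M$ is a continuous martingale, started at $0$, with $d[\mathcal M]_s\le C\,ds$. The constants do not depend on the stage, its parameters or its initial state. We call the right-hand side the \emph{remainder}. Over a time $T$, the exponential martingale inequality gives
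\begin{equation}\label{eq:mart}
\Prob(\sup|\mathcal M|\ge x)\le2e^{-cx^2/T}.
\end{equation}

\begin{proposition}\label{prop:stage}
One can fix $\eta$, and constants $c_1,N_0,\sigma_0>0$, so that the following holds on every stage with parameters $(N,\sigma)$.
\begin{enumerate}
\item[(a)] If $N\ge N_0$ and $\sigma\ge\sigma_0$, then $p(Y)\simeq-\Xi$, where $\Xi_s\ge c_1/\sigma$ whenever $H_s\le1/4$.
\item[(b)] Let $\tilde N\ge N$ and $\tilde\sigma\ge\sigma$. Define $\tilde b_j,\tilde k_j,\tilde H$ with these parameters, from adapted variables such that $d\tilde\ell_j=\tilde k_j(Y)ds$. Then $\frac{d}{ds}(\tilde\sigma\tilde N\tilde H)\simeq O(1/\sigma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $U_s(y,R)$ be a smooth function which depends smoothly on the variables $\ell_j$, $\tilde\ell_j$, and is $O(1)$ in $W^{1,\infty}$. Write $\dot U$ for its derivative through these variables. It\^o's formula gives
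\begin{equation}\label{eq:ito}
(\G U+\dot U)(Y,R)\simeq0 .
\end{equation}
Moreover $\dot\alpha_j=(\eta/\sigma)f''(\ell_j/\sigma)k_j(Y)$. At each time, at most one of these numbers is nonzero, and $\sum_j|\dot\alpha_j|\le C\eta N/\sigma$. If $U=\G^{-1}F$, then
\begin{equation}\label{eq:dot}
\dot U=\G^{-1}\dot F-\sum_j\dot\alpha_j\,\G^{-1}(k_j\partial_RU).
\end{equation}
Lemmas~\ref{lem:res} and~\ref{lem:der} now give the following averaging principle:
\begin{equation}\label{eq:av}
\begin{gathered}
\text{if $F=O(1)$ in $L^\infty$ and $\dot F=O(1/\sigma)$ in $W^{-1,2d}$,}\\
\text{then }F(Y,R)\simeq\langle F\rangle+O(1/\sigma).
\end{gathered}
\end{equation}

(a) Apply \eqref{eq:ito}, \eqref{eq:dot} and \eqref{eq:lead} to $U=\G^{-1}p$. We get
\[
p(Y)\simeq-\frac\eta\sigma\Bigl[F(Y,R)+O(\eta+N^{-1/(2d)})\Bigr],\qquad F=\sum_jf''(\ell_j/\sigma)\,b_jk_jZ^0 .
\]
Here $F=O(1)$ in $L^\infty$. At each time, $\dot F$ vanishes outside one slab and is $O(N/\sigma)$ in $L^\infty$. By \eqref{eq:slab} and \eqref{eq:av}, we may replace $F(Y,R)$ with $\langle F\rangle+O(1/\sigma)$.

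Let $\Gamma(x_1)$ be the conditional mean of $Z^0$ given $x_1$, under $\mu\otimes dR/2\pi$. It is smooth, and positive on $I$ by Lemma~\ref{lem:sign}. So there is $c_0>0$ such that, for large $N$,
\[
\langle b_jk_jZ^0\rangle=-\int b_jb_j''\Gamma\,dx_1=\int(b_j')^2\Gamma\,dx_1-\frac12\int b_j^2\Gamma''dx_1\ge\frac{c_0}N .
\]
As $f''\ge\max(0,1-2f)$, this gives $\langle F\rangle\ge c_0(1-2H)$. Choose $\eta$ small and $N_0,\sigma_0$ large, so that the error $O(\eta+N^{-1/(2d)}+1/\sigma)$ is at most $c_0/4$. Then (a) holds with $c_1=\eta c_0/4$.

(b) Put $\tilde q=\sum_jf'(\tilde\ell_j/\tilde\sigma)\tilde b_j$ and $Z=w/\varrho$. The derivative to be estimated is $-(\tilde q''/\varrho)(Y)$. By \eqref{eq:prod},
\[
\G(\tilde qZ)=\tilde q''/\varrho+F,\qquad F=\tilde q'\,\TT Z+\tilde q\,\G Z .
\]
Taking means shows that $\langle F\rangle=0$. Since $|\tilde q|\le C/\tilde N$ and $\G Z=O(N)$, we have $F=O(1)$ in $L^\infty$. Next,
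\[
\dot F=\dot{\tilde q}'\,\TT Z+\dot{\tilde q}\,\G Z+\tilde q\,\dot h\,\partial_RZ .
\]
We have $|\dot{\tilde q}|\le C/\tilde\sigma$ and $|\dot{\tilde q}'|\le C\tilde N/\tilde\sigma$. So the first two terms are $O(\tilde N/\tilde\sigma)$ in $L^\infty$, and they vanish outside one slab of width $1/(2\tilde N)$. The third is $O(N/\sigma)$, and vanishes outside one slab of width $1/(2N)$. Thus $\dot F=O(1/\sigma)$ in $W^{-1,2d}$ by \eqref{eq:slab}. Applying \eqref{eq:ito} to $\tilde qZ$, and then \eqref{eq:av}, we find
\[
-(\tilde q''/\varrho)(Y)\simeq(F+\dot{\tilde q}Z)(Y,R)\simeq O(1/\sigma).\qedhere
\]
\end{proof}

\subsection{End of the proof of Theorem~\ref{th:low}}\label{sec:end}

Let $\Sigma\ge\max(1,\sigma_0)$ be a large constant. In the estimates below, the constant $C$ in the terms $C/\Sigma$ and $C/\Sigma^2$ does not depend on $\Sigma$.

\medskip\noindent\emph{Proof of (i).} For $n\ge0$, let stage $n$ be the interval $[2^n-1,2^{n+1}-1)$, with
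\[
N_n=\lceil2^{\gamma n}\rceil,\qquad\sigma_n=\Sigma\,2^{(1-\gamma)n/2}.
\]
During this stage, take $\ell_0=\int_0^sp(Y_r)dr$ and $\ell_j=\int_0^sk_j(Y_r)dr$, where the $k_j$ correspond to $N_n$. This defines a plain admissible rule. Up to $S$, it uses $O(S^\gamma)$ test functions. Since $|\partial R/\partial\ell_j|\le1$ and $\|k_j\|_{\mathcal C^1}\le CN_n^2$, its sensitivity is $O(S^{3\gamma})$.

Let $D_n=2^{(1+\gamma)n/2}$, so that $2^n/\sigma_n=D_n/\Sigma$ and $\sigma_nN_n\ge\Sigma D_n$. Let $H^{(n)}$ be the function $H$ of stage $n$, defined at all times by the same formulas; it vanishes at time $0$. Apply Proposition~\ref{prop:stage}(b) on each stage $i\le n$, with $(\tilde N,\tilde\sigma)=(N_n,\sigma_n)$. For $s\le2^{n+1}-1$, we get
\[
\sigma_nN_nH^{(n)}_s\le\frac C\Sigma\sum_{i\le n}D_i+C(n+1)+|\mathcal M^{(n)}_s|,
\]
where $\mathcal M^{(n)}$ is a martingale with bracket at most $C2^n$. We have $\sum_{i\le n}D_i\le4D_n$ and $D_n^2/2^n=2^{\gamma n}$. By \eqref{eq:mart} and the Borel--Cantelli lemma, $\sup|\mathcal M^{(n)}|=o(D_n)$ almost surely. Hence $H^{(n)}\le C/\Sigma^2+o(1)$. If $\Sigma$ is large, then almost surely $H^{(n)}\le1/4$ throughout stage $n$, for all large $n$.

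The remainder in Proposition~\ref{prop:stage}(a) is $o(D_n)$ for the same reason. So, uniformly over $s$ in stage $n$,
\[
\int_{2^n-1}^sp(Y_r)\,dr\le-\frac{c_1}{\sigma_n}(s-2^n+1)+o(D_n).
\]
Summing over the stages, we obtain $\int_0^sp(Y_r)dr\le-c\,s^{(1+\gamma)/2}$ for all large $s$. Since $\ph=-p$ and $\theta(t)\asymp t$, part (i) follows from \eqref{eq:Y}.

\medskip\noindent\emph{Proof of (ii).} Cut $[0,S]$ into $n$ stages of length $T=S/n\ge N$, all with parameters $N$ and $\sigma=\Sigma\sqrt{T/N}$. Put $g=2^{i-n}$ on the $i$-th stage, and
\[
(\ell_0,\ldots,\ell_N)(s)=\frac1{g(s)}\int_0^sg(r)\,(p,k_1,\ldots,k_N)(Y_r)\,dr .
\]
Then \eqref{eq:stage} holds within each stage, and $\ell$ is halved between two stages. This is an admissible rule with memory $N+1$ and sensitivity $C2^nN^3$. It is plain if $n=1$.

We use Proposition~\ref{prop:stage} with $(\tilde N,\tilde\sigma)=(N,\sigma)$. Let $N$ be large, depending on $\Sigma$. By \eqref{eq:mart}, with probability at least $1-4ne^{-cN}$, the two remainders are bounded by $\Sigma^{-2}\sqrt{NT}$ on every stage. We work on this event.

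Note that $T/\sigma=\sqrt{NT}/\Sigma$ and $\sigma N=\Sigma\sqrt{NT}$. By (b), $H$ increases by at most $C/\Sigma^2\le1/8$ during a stage. By convexity of $f$, halving $\ell$ divides $H$ by at least $2$. Since $H=0$ initially, every stage starts with $H\le1/8$, and $H\le1/4$ at all times. By (a), and for $\Sigma\ge2/c_1$,
\[
\int_0^Sp(Y_r)\,dr\le-n\Bigl(\frac{c_1}\Sigma-\frac1{\Sigma^2}\Bigr)\sqrt{NT}\le-\frac{c_1}{2\Sigma}\sqrt{nNS}.
\]
The term $\om_0(\ph)$ in \eqref{eq:Y} is negligible for large $N$, and (ii) follows. \qed

\medskip
We finally justify the comment made after Theorem~\ref{th:low}. Let $A^0=A_\infty$, and for a smooth function $G$ solve $\LL_{a_0}\psi=G-\mu(G)$. Then $|\LL_a\psi-\LL_{a_0}\psi|\le C\epsilon\|G\|_{\mathcal C^1}$, with $C$ independent of $\epsilon$. It\^o's formula gives $\limsup|\om_t(G)-\mu(G)|\le C\epsilon\|G\|_{\mathcal C^1}$ almost surely. Apply this to the derivatives in $z$ of $K(z,\xi(\cdot))$, which form equicontinuous families. We get $\limsup\|e^{-A_t}-K\om_t\|_{\mathcal C^i}\le C_i\epsilon$ for every $i$, and $\epsilon$ may be taken arbitrarily small.

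\section{Proof of Theorem~\ref{th:up} and Corollary~\ref{cor}}\label{sec:up}

We first treat a process whose initial condition is slightly randomized, and then couple it with $Y$. Constants now depend only on $V$ and $M$. We may assume $\mu(\ph)=0$ and $\|\ph\|_{\mathcal C^1}\le2$. Set $\omega=\Lambda^{-2}S^{-4}$, so that $\|B_s-\phi(s,L_s)\|_{\mathcal C^1}\le\omega$.

Mollify $g$ in $s$, and $\phi$ in $(s,\ell,z)$. This gives $\hat g$ with values in $[0,1]$ and $\hat\phi$ with values in $\mathcal A$, both smooth with bounded derivatives. The map $\hat\phi$ is still $\Lambda$-Lipschitz in $\ell$, and we can ensure that
\[
\int_0^S|g-\hat g|\,ds\le\omega,\qquad\int_0^S\sup_{|\ell|_\infty\le S}\|\phi(s,\ell)-\hat\phi(s,\ell)\|_{\mathcal C^1}^2\,ds\le\omega^2 .
\]

\subsection{A random initial condition}

Let $(Y^\circ,L^\circ)$ solve \eqref{eq:Y} with bias $\hat\phi(s,L^\circ_s)$ and $dL^\circ=\hat g\,k(Y^\circ)ds$. Start it from the uniform distribution on the cube $(X_0,0)+[0,\omega]^{d+N}$, independently of the noise. Let $\zeta:\R^N\to[0,1]$ be smooth, equal to $1$ on $[-S-1,S+1]^N$ and supported in $[-S-2,S+2]^N$. For $\lambda\in\R$ and $s\le s_1\le S$, put
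\[
u(s,y,\ell)=\E_{s,y,\ell}\Bigl[\zeta(L^\circ_{s_1})\exp\Bigl(\lambda\int_s^{s_1}\ph(Y^\circ_r)dr\Bigr)\Bigr].
\]
This function is smooth and compactly supported in $\ell$. With $a=e^{\hat\phi(s,\ell)\circ\xi}\ge e^{-M}$, it solves
\[
\partial_su+\LL_au+\hat g\,k\cdot\nabla_\ell u+\lambda\ph u=0 .
\]
The transport term is antisymmetric in $L^2(\mu\otimes d\ell)$, because $\hat g\,k$ does not depend on $\ell$. For each $\ell$, the Poincar\'e inequality gives
\[
|\mu(\ph u^2)|=\bigl|\mu\bigl(\ph\,(u^2-\mu(u)^2)\bigr)\bigr|\le C\|\nabla_yu\|_{L^2(\mu)}\|u\|_{L^2(\mu)} .
\]
Therefore, with norms in $L^2(\mu\otimes d\ell)$,
\[
-\frac12\frac d{ds}\|u\|^2\le C|\lambda|\,\|\nabla_yu\|\|u\|-e^{-M}\|\nabla_yu\|^2\le C\lambda^2\|u\|^2 .
\]
So $\|u(0)\|\le(2S+4)^{N/2}e^{C\lambda^2S}$. The initial density has $L^2$ norm at most $C\omega^{-(d+N)/2}$, and $\zeta(L^\circ_{s_1})=1$ almost surely. By the Cauchy--Schwarz inequality,
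\[
\E\exp\Bigl(\lambda\int_0^{s_1}\ph(Y^\circ_r)dr\Bigr)\le\exp\bigl(C\lambda^2S+CN\log(\Lambda S)\bigr).
\]
Chernoff's inequality and a union bound over integer values of $s_1$ give, for $C$ large enough,
\begin{equation}\label{eq:rand}
\Prob\Bigl(\sup_{s\le S}\Bigl|\int_0^s\ph(Y_r^\circ)dr\Bigr|>C\sqrt{SN\log(\Lambda S)}\Bigr)\le S^{-2}.
\end{equation}

\subsection{Coupling and conclusion}

Lift the processes to $\R^d$. Let $(\hat Y,\hat L)$ solve the equations of $(Y^\circ,L^\circ)$, with the same initial distribution and with the Brownian motion $\tilde W$ which drives $Y$, but with an additional drift $\kappa(Y-\hat Y)$ in the equation for $\hat Y$. Put $D=Y-\hat Y$ and $J=\E\int_0^S|D_s|^2ds<\infty$. Since $|L_s-\hat L_s|_\infty\le2\omega+\int_0^s|D_r|dr$,
\[
\E\int_0^S\|B_s-\hat\phi(s,\hat L_s)\|_{\mathcal C^1}^2ds\le C\Lambda^2S(\omega^2+SJ).
\]
The coefficients $v$ and $\varsigma$ are Lipschitz on $\mathcal A\times\R^d$, where $\mathcal A$ carries the $\mathcal C^1$ norm. It\^o's formula thus gives
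\[
0\le\E|D_S|^2\le-2\kappa J+C_1\Lambda^2S(\omega^2+SJ),
\]
with $C_1$ independent of $\kappa$. Taking $\kappa=C_1\Lambda^2S^2$, we find $J\le\omega^2/S$. In particular, $\Prob(\int_0^S|D_s|ds\ge1)\le\omega$.

The additional drift amounts to replacing $\tilde W$ with $\tilde W+\int\beta_sds$, where $\beta$ is adapted and $|\beta|\le C\kappa|D|$. The law of this process has relative entropy at most $\frac12\E\int_0^S|\beta_s|^2ds$ with respect to the Wiener measure \cite[Appendix~A]{BKS}. Apply this conditionally on the initial point. By Pinsker's inequality, the laws of $\hat Y$ and $Y^\circ$ on $[0,S]$ are at total variation distance at most $C\kappa\sqrt J\le CS^{-2}$. Hence \eqref{eq:rand} holds for $\hat Y$, with $CS^{-2}$ on the right-hand side. Since $|\ph(Y_s)-\ph(\hat Y_s)|\le C|D_s|$, Theorem~\ref{th:up} follows from \eqref{eq:Y}. \qed

\medskip
The rate in Corollary~\ref{cor}(i) follows from the Borel--Cantelli lemma along $S=2^n$. For $\gamma<1$, consistency is obtained by using a countable dense family of observables. Its failure for $\gamma\ge1$ is Theorem~\ref{th:low}(i).

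For (ii), fix $\delta>0$ and truncate the Fourier series of $K$ in its second variable at frequency $S^{\delta/m}$. The truncation error in $\mathcal C^2$ is smaller than every negative power of $S$. The truncated version of $K\om_t$ is a function of $\theta(t)$ and of $O(S^\delta)$ Fourier coefficients of $\om_t$. Since the coefficients of $K$ decay rapidly, it defines a plain rule with sensitivity $\Lambda$ polynomial in $S$. For large $S$, the bias is within $\Lambda^{-2}S^{-4}$ of this rule. The last assertion of Theorem~\ref{th:up} and the Borel--Cantelli lemma conclude the proof. \qed

\end{document}
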